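# Estimating a Consumer Search Model from K Moments: Sharp Limits for Stable Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural net estimator (NNE) of Wei and Jiang (2025) recovers a structural parameter from data moments. We ask how far a better choice of moments can improve it in their sequential search model, which has no pre-search shock and is estimated without the search order. We assume $d$ bounded continuous product attributes and moderate position effects. From the full data on $n$ consumers, willingness to pay and the position effect can be estimated with mean squared error (MSE) of order $n^{-2}$, which is optimal. From any fixed set of bounded moments, the prior-averaged MSE is at least of order $n^{-1}$ for every *stable* estimator, meaning one that is uniformly Lipschitz in the moments or reads them with an arbitrarily small amount of noise on the $n^{-1/2}$ scale. For $d\ge3$, the best asymptotic MSE of a stable estimator using $K$ moments, with $K$ fixed and above a constant, is of order $n^{-1}K^{-2/(d-1)}$. Explicit exponential moments attain it. For $d\le2$, a fixed number of moments can make the coefficient of $n^{-1}$ arbitrarily small. The lower bound rests on a new trace inequality for finite-dimensional function spaces on half-spaces.

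## 1 Introduction

Simulation-based estimators usually compress a dataset before looking at it. The neural net estimator (NNE) of Wei and Jiang (2025) compresses it into moments, and then trains a neural net on simulated datasets to map the moments to the parameter. With enough simulations, the net approaches the posterior mean given the moments. Extra moments cannot raise the average error of this limit, so the researcher is free to add them. This leaves open how much accuracy extra moments can buy, and which ones buy the most.

This paper answers both questions for the sequential search model that is the main application of NNE. In that model, the order of search is a deterministic function of the observed attributes and the parameter. Each consumer who stops early therefore rules out some parameter values altogether. The support of the data has boundaries that move with the parameter, and most of the information sits next to them. Moments must be chosen before the researcher knows where the boundaries are.

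Section 2 sets up the problem and gives our main tool. It bounds how sharply any $K$ functions can detect the position of a typical hyperplane, when data are observed on only one side of it. The functions need not be smooth, and they may be arbitrarily large on the unobserved side. Section 3 uses a simple example to explain the bound.

Section 4 applies the tool to the search model, with $d$ bounded continuous attributes and moderate position effects. The targets are the willingness to pay for the attributes and the money value of being listed first instead of second. Table 1 collects the results.

**Table 1: Prior-averaged MSE under Assumption 1, as $n\to\infty$**

| Input to the estimator | Attributes | MSE |
|---|---|---|
| Full data, best estimator | any $d$ | of order $n^{-2}$ |
| Any fixed bounded moments, any stable estimator | any $d$ | at least of order $n^{-1}$ |
| Best $K$ bounded moments, best stable estimator | $d\ge3$ | of order $n^{-1}K^{-2/(d-1)}$ |
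| Suitable $K$ bounded moments, stable estimator | $d\le2$ | below any given positive multiple of $n^{-1}$ |

*Notes: In the last two rows, $K$ is fixed and exceeds a constant that depends on the model.*

The lower bounds hold for any training algorithm and any number of training datasets. They cover neural nets with bounded Lipschitz constants. They also cover nets of any size whose inputs carry a small amount of noise. Every such NNE with fixed moments has asymptotic efficiency zero relative to a linear program that uses no simulation. Adding moments helps only slowly. With seven attributes, the best root MSE falls like $K^{-1/6}$.

### 1.1 Literature

This paper adds to the theory of neural estimators. Wei and Jiang (2025) prove convergence in the number of simulations, for given moments and a given data size. Frazier et al. (2024) and Rödder et al. (2025) give guarantees as the data size also grows, and Li and Tang (2026) give guarantees for learned summaries. Li and Fearnhead (2018) study the efficiency of approximate Bayesian computation for given summaries. We instead optimize over all choices of $K$ moments and find the order of the optimum. We know of no earlier result of this kind for a model whose support depends on the parameter.

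Estimation at rate $n$ is familiar in such models. See Flinn and Heckman (1982) for job search, Smith (1994) for linear programming estimators, and Hirano and Porter (2003) and Chernozhukov and Hong (2004) for likelihood theory. Our full-data benchmark applies this classical mechanism to the model of Weitzman (1979), as specified by Wei and Jiang following Ursu (2018). Our main contribution is the pair of matching bounds for moments. Daniely and Feldman (2019) show that non-adaptive statistical queries are weak for learning half-spaces in high dimension. Our dimension is fixed, and the question is the exact exponent of $K$.

The proofs borrow three ideas. We describe search outcomes through the minimum of utility and reservation utility, as in Choi et al. (2018). The optimal moments are a smooth version of the construction by which Dudley (1974) approximates a convex body, where the exponent $2/(d-1)$ also appears. The lower bound uses parabolically scaled wave packets, and its Fourier calculation is the standard one for the continuous shearlet transform (Dahlke et al. 2010).

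## 2 Learning a parameter from moments

### 2.1 Setup

There are $n$ independent individuals with attributes $z_i$ and outcomes $y_i$. Write $x=(z_1,\dots,z_n)$. The model gives the distribution of $y_i$ given $z_i$ and a parameter $\theta\in\Theta$. The target is a vector $\omega(\theta)$. As in the training of NNE, $\theta$ is uniform on $\Theta$. The risk of an estimator is

$$R_n(\hat\omega)=\frac1{\operatorname{vol}\Theta}\int_\Theta \mathbb E_\theta|\hat\omega-\omega(\theta)|^2\,d\theta .$$

A set of $K$ moments is given by a bounded measurable function $g$ with values in $\mathbb R^K$:

$$m=\frac1n\sum_{i=1}^n g(y_i,z_i).$$

The function $g$ may be tailored to the model, to $\Theta$, and to the attribute distribution. Sample covariances are Lipschitz functions of such averages, so they are covered by counting the underlying averages.

### 2.2 Stable estimators

NNE is trained conditional on the observed $x$. We therefore let an estimator depend arbitrarily on $x$ and on independent randomness $U$, such as the training draws. A sequence of estimators is **stable** if it has one of two forms.

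- **(S1)** $\hat\omega_n=f_n(m;x,U)$, where $f_n$ is Lipschitz in $m$ with a constant that does not depend on $(n,x,U)$.
- **(S2)** $\hat\omega_n=f_n(m+\kappa e/\sqrt n;\,x,U)$, where $f_n$ is any measurable function, $e\sim\mathcal N(0,I_K)$ is independent noise, and $\kappa>0$ is fixed.

The Lipschitz constant may be arbitrarily large and $\kappa$ arbitrarily small. Both may depend on $g$. Some restriction is needed for the number of moments to be meaningful, because one exact real number can store a histogram of any size. Our lower bounds for moments make no claim about unrestricted functions of exact moments.

### 2.3 Information at a boundary

Let $q=d-1$ and write a point of $\mathbb R^d$ as $(s,t)\in\mathbb R^q\times\mathbb R$. For a slope $a\in\mathbb R^q$ and an offset $b\in\mathbb R$, define

$$D_{a,b}(s,t)=t+a's+b,\qquad H(a,b)=\{D_{a,b}>0\},\qquad \ell_{a,b}(f)=\int f(s,-a's-b)\,ds .$$

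Suppose data have a constant density on $H(a,b)$. Then $\ell_{a,b}(f)$ measures how fast the mean of $f$ responds to $b$, while $\int_{H(a,b)}f^2$ measures its noise. For a linear space $V$ of functions, let $\Lambda_V(a,b)$ be the smallest nonnegative number such that

$$\ell_{a,b}(f)^2\le\Lambda_V(a,b)\int_{H(a,b)}f^2\quad\text{for all }f\in V,$$

and let it be $\infty$ if there is none.

**Proposition 1.** *Suppose: (i) $d\ge3$, and (ii) $V$ is a space of dimension at most $K$ of bounded Borel functions that vanish outside $[-1,1]^d$. Then for every $R>0$,*

$$\int_{|a|\le R}\int_{\mathbb R}\Lambda_V(a,b)\,db\,da\le C(d,R)\,K^{2/(d-1)} .\qquad\square$$

In words, the average information that $K$ functions carry about a boundary is at most of order $K^{2/(d-1)}$. This holds even though the best linear combination is chosen separately for each boundary. The difficulty is that the norm changes with $(a,b)$, and the norms for two half-spaces need not be comparable. So no single orthonormal basis of $V$ serves all of them. The proof uses a separate basis for each paraboloid tangent to the boundary. All proofs are in the Appendix.

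## 3 Illustration by a threshold example

This section gives intuition only. No proof depends on it.

Start with $d=1$, so that the data lie in $\{t>-b\}$ with $|b|<1$. Take the single function $f(t)=e^{-Nt}$. Its boundary value is $e^{Nb}$, and its squared norm on the support is at most $e^{2Nb}/(2N)$. The information is thus at least $2N$ at every such $b$. Wherever the threshold lies, $f$ concentrates on a layer of depth $1/N$ next to it.

In higher dimensions the slope is also unknown. A function that is to touch every candidate boundary should have curved level sets, such as

$$f_p(s,t)=\exp\{-N(t+|s-p|^2/2)\}.$$

On $H(a,b)$, this function concentrates on a cap of depth $1/N$ and width $N^{-1/2}$ around $s=p+a$. The cap covers a boundary area of order $N^{-q/2}$, so it gives information of order $N^{1-q/2}$. With $K$ centers $p$, the contributions add until the caps cover the boundary. The total is of order

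$$\min\{KN^{1-q/2},\,N\}.$$

For $d\le2$ this grows without bound in $N$. For $d\ge3$ its maximum is $K^{2/q}$, reached at $N=K^{2/q}$. Proposition 1 says that no other $K$ functions do better on average, up to a constant.

## 4 Application to consumer search

### 4.1 Search model

A consumer faces $J\ge2$ options, labeled by list position. From now on we drop the consumer index, and $z=(z_1,\dots,z_J)$ collects the attributes that one consumer sees. Option $j$ has attributes $z_j=(s_j,t_j)\in\mathbb R^q\times\mathbb R$, where $t_j$ is minus the rescaled log price. Utilities are

$$u_j=\beta'z_j+\varepsilon_j,\qquad u_0=\eta+\varepsilon_0,$$

with standard normal shocks independent of each other and of $z$. Searching option $j$ costs $\exp(\delta_0+\delta_1\log j)$. Its reservation utility is

$$r_j=\beta'z_j+\rho_j,\qquad \rho_j=\zeta(\delta_0+\delta_1\log j),$$

where $\zeta(\tau)$ solves $\mathbb E(\varepsilon_j-\zeta)_+=e^\tau$. The function $\zeta$ is smooth with $\zeta'<0$.

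The consumer searches in decreasing order of $r_j$ and always makes the first search. She stops once the best utility she has seen, including $u_0$, exceeds all remaining reservation utilities. She then takes the best alternative seen. The outcome is $y=(S,j^*)$, the searched set and the choice $j^*\in S\cup\{0\}$. The search order is not recorded. The parameter is $\theta=(\beta,\eta,\delta_0,\delta_1)$.

**Assumption 1.** (i) The vector $z$ has a density $\pi$ that vanishes outside $[-1,1]^{dJ}$ and is Lipschitz and strictly positive on that cube. (ii) $\Theta$ is a compact box with non-empty interior, on which $\beta_d>0$ and $|\rho_j-\rho_l|\le\beta_d/2$ for all $j,l$.

The last condition lets price variation overturn position effects. Our target is $\omega=(a,b)$, where

$$a=(\beta_1,\dots,\beta_q)'/\beta_d,\qquad b=(\rho_1-\rho_2)/\beta_d .$$

These are the willingness to pay and the position effect, in units of log price. Note that $r_1>r_2$ exactly when $z_1-z_2\in H(a,b)$. In the search model, $c$ and $C$ denote positive constants that depend only on $(d,J,\pi,\Theta)$ and may change from line to line.

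### 4.2 Estimation from the full data

Fix a bounded closed box $\Omega$ that contains $\omega(\Theta)$. Let $\hat\omega^{LP}$ be any measurably chosen $(a,b)\in\Omega$ that satisfies

$$D_{a,b}(z_1-z_2)\ge0\ \text{ for all consumers with }S=\{1\},\qquad D_{a,b}(z_1-z_2)\le0\ \text{ for all with }S=\{2\}.$$

This is a linear feasibility problem, and the truth is feasible.

**Proposition 2.** *Suppose Assumption 1 holds. Then $\sup_\theta\mathbb E_\theta|\hat\omega^{LP}-\omega|^2\le C/n^2$. Every estimator based on the full data has $R_n\ge c/n^2$.* $\square$

### 4.3 Estimation from moments

**Proposition 3.** *Suppose: (i) Assumption 1 holds, (ii) $g$ is a fixed bounded function with $K$ components, and (iii) $\hat\omega_n$ is stable. Then $\liminf_n nR_n(\hat\omega_n)>0$. If in addition $d\ge3$, then*

$$\liminf_{n\to\infty}\,nR_n(\hat\omega_n)\ge c\,K^{-2/(d-1)} .\qquad\square$$

In words, fixed moments lose a factor of order $n$ in MSE. With three or more attributes, the size of the loss is controlled by the number of moments alone. The constant $c$ does not depend on $g$, on the Lipschitz constant in (S1), or on the noise level in (S2).

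### 4.4 Choice of moments

We now construct moments that attain the bound. Choose $h\in(0,1/4)$ and $A\ge1$ so that, throughout $\Theta$, we have $|a|_\infty\le Ah$, and $|a's|\le1/16$ whenever $|s|_\infty\le4h$. Let

$$\mathcal Z=\{z:\ |s_j|_\infty<4h\text{ for all }j,\ \ t_1,t_2\in(0,1),\ \ t_j\in(-1,-\tfrac34)\text{ for }j\ge3\},$$

and let $w_{\mathcal Z}(z)$ be the distance from $z$ to the complement of $\mathcal Z$. Let $\mathcal G$ be the regular grid on $[-h,h]^q$ with $k\ge2$ points per axis, endpoints included. When $d=1$ the grid is a single point. With $(s,t)=z_1-z_2$, define

$$g_p(y,z)=\mathbf 1\{S=\{1\}\}\,w_{\mathcal Z}(z)\exp\{-N(t+A|s-p|^2/2)\},\qquad p\in\mathcal G. \tag{1}$$

The log of the mean of $g_p$ is nearly linear in $p$, with slope $Na$. The estimator is a least-squares regression of the log moments on $p$, after a correction based on $K_0$ preliminary moments.

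**Proposition 4.** *Suppose Assumption 1 holds. There is a fixed set of $K_0$ bounded moments with the following property. For every $k\ge2$ and $N\ge k^2$, there is a Lipschitz function $\hat\omega$ of these moments and the $k^{d-1}$ moments in (1), not depending on $n$ or $x$, such that whenever $\nu=nN^{-(d+1)/2}\ge1$,*

$$\sup_\theta\mathbb E_\theta|\hat\omega-\omega|^2\le C\left[\frac{N^{(d-3)/2}}{n\,k^{d-1}}+\frac1{N^2\nu^2}+k^{d-1}e^{-c\nu}\right].\qquad\square$$

When NNE is trained with the labels $\omega(\theta)$, its target is $\mathbb E(\omega\mid m,x)$. This target minimizes $R_n$ among functions of $(m,x)$, so its risk obeys the same upper bound.

For fixed $k$ and $N$, the last two terms in the bound are $o(1/n)$. Let $\mathcal V(K)$ be the infimum of $\limsup_n nR_n$ over all sets of at most $K$ bounded moments and all stable estimators. For $d\ge3$, take $k=\lfloor(K-K_0)^{1/q}\rfloor$ and $N=k^2$. For $d\le2$, take $k=2$ and $N$ large. Together with Proposition 3, this gives the following.

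**Corollary 1.** *Suppose Assumption 1 holds and $K\ge K_0+2^{d-1}$. If $d\ge3$, then*

$$c\,K^{-2/(d-1)}\le\mathcal V(K)\le C\,K^{-2/(d-1)} .$$

*If $d\le2$, then $\mathcal V(K)=0$, and the infimum is not attained.* $\square$

In low dimensions, one can also improve the rate by letting the moments change with $n$. For $d=2$, take $k=2$ and $N=(n/(C_1\log n))^{2/3}$ with $C_1$ large. Proposition 4 then gives an MSE of $O(n^{-4/3}(\log n)^{1/3})$ from $K_0+2$ moments.

## 5 Conclusion

In the search model studied here, compressing the data into fixed moments lowers the rate of convergence of every stable estimator. With $d\ge3$ continuous attributes, the best $K$ moments recover a factor of order $K^{2/(d-1)}$ in MSE and no more. Within the stable class, more training cannot remove this loss.

The results have clear boundaries. They rely on a deterministic search order, so they do not apply to models with unobserved pre-search shocks. Assumption 1 also excludes the discrete and unbounded attributes in the Monte Carlo design of Wei and Jiang. The lower bound holds $K$ fixed as $n$ grows. Finally, we have not bounded the number of training datasets that a neural net needs to exploit the moments in (1). Their wide numerical range suggests supplying them in logs.

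## Appendix: Proofs

### A.1 The trace inequality

The first lemma is the only place where the dimension of $V$ is used.

**Lemma 1.** *Let $L$ assign to each $f\in V$, linearly, a measurable function $Lf(\sigma,a,b)$ on $\mathbb R^q\times\mathbb R^q\times\mathbb R$. Suppose that for all $f\in V$ and all $(a,b)$,*

$$\iint Lf\Big(\sigma,\ a+\sigma_0-\sigma,\ b+\tfrac{|\sigma|^2-|\sigma_0|^2}2\Big)^2d\sigma\,d\sigma_0\le M\int_{H(a,b)}f^2 . \tag{2}$$

*Let $B\subset\mathbb R^q$ be a ball. There is a function $\Xi\ge0$ with $\int_E\Xi\le C(B,E)K$ for each bounded measurable $E\subset\mathbb R^d$, such that for almost every $(a,b)$ and all $f\in V$,*

$$\Big(\int_BLf(\sigma,a,b)\,d\sigma\Big)^2\le M\,\Xi(a,b)\int_{H(a,b)}f^2 .\qquad\square$$

**Proof of Lemma 1.** Let the vector $\mathbf f$ collect a basis of $V$. For $(\bar a,\bar b)\in\mathbb R^q\times\mathbb R$, put

$$\mathbf u_{\bar a,\bar b}(\sigma)=L\mathbf f(\sigma,\ \bar a-\sigma,\ \bar b+|\sigma|^2/2),\qquad G_{\bar a,\bar b}=\int\mathbf u_{\bar a,\bar b}\,\mathbf u_{\bar a,\bar b}'\,d\sigma .$$

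The hyperplanes that appear here are the tangent planes of the paraboloid $D_{\bar a,\bar b}=|s|^2/2$. By (2) with $a=0$ and Fubini's theorem, $G_{\bar a,\bar b}$ is finite for almost every $(\bar a,\bar b)$.

For such a pair, define $\lambda_{\bar a,\bar b}(\sigma)=\mathbf u(\sigma)'G^+\mathbf u(\sigma)$, where $G^+$ is the pseudo-inverse. Then $\int\lambda\,d\sigma=\operatorname{rank}G\le K$. For almost every $\sigma$, the vector $\mathbf u(\sigma)$ is orthogonal to the kernel of $G$. Hence

$$(v'\mathbf u(\sigma))^2\le\lambda(\sigma)\,v'Gv\quad\text{for all }v.$$

Apply this at $\sigma=\sigma_0$, $\bar a=a+\sigma_0$ and $\bar b=b-|\sigma_0|^2/2$. The change of variables from $(a,b,\sigma_0)$ to $(\bar a,\bar b,\sigma_0)$ preserves Lebesgue measure, and $\mathbf u_{\bar a,\bar b}(\sigma_0)=L\mathbf f(\sigma_0,a,b)$. So for almost every $(a,b)$ and every $f=v'\mathbf f$, the Cauchy–Schwarz inequality gives

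$$\Big(\int_BLf(\sigma_0,a,b)\,d\sigma_0\Big)^2\le\int_B\lambda_{\bar a,\bar b}(\sigma_0)\,d\sigma_0\cdot\int v'G_{\bar a,\bar b}\,v\,d\sigma_0 .$$

The second factor is the left side of (2). Call the first factor $\Xi(a,b)$. When $(a,b)\in E$ and $\sigma_0\in B$, the pair $(\bar a,\bar b)$ stays in a bounded set $E'$. Therefore $\int_E\Xi\le K\operatorname{vol}(E')$. ∎

**Proof of Proposition 1.** For $|a|\le R$ and $|b|>1+R\sqrt q$, the hyperplane misses the cube and $\Lambda_V=0$. So we need only integrate over a bounded set. Let $B$ be the centered ball of radius $\sqrt q+1$. Write $(\tilde a,\tilde b)$ for the slope and offset that appear inside (2). Direct expansion gives

$$D_{a,b}(s,t)=D_{\tilde a,\tilde b}(s,t)-\tfrac12|s-\sigma|^2+\tfrac12|s-\sigma_0|^2 . \tag{3}$$

*The case $d=3$.* Take $Lf(\sigma,a,b)=f(\sigma,-a'\sigma-b)$, so that $\int_BLf\,d\sigma=\ell_{a,b}(f)$. By (3) and polar coordinates in $\sigma_0\in\mathbb R^2$, the left side of (2) equals

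$$\iint f\big(\sigma,\,-a'\sigma-b+\tfrac12|\sigma-\sigma_0|^2\big)^2d\sigma_0\,d\sigma=2\pi\int_{H(a,b)}f^2 .$$

Lemma 1 gives the bound $CK$, as required.

*The case $d\ge4$.* We split $\ell_{a,b}$ into a coarse part and a fine part.

*Step 1: wave packets.* Choose $\varphi\in C_c^\infty((1,2))$ with $\int\varphi=1$ and $\int\tau^j\varphi(\tau)\,d\tau=0$ for $j=1,\dots,q$. Let $\psi=(\tau\varphi)'$. The moments of $\psi$ of orders $0,\dots,q$ vanish, so $\hat\psi(\tau)=O(|\tau|^{q+1})$ near zero. Put $\varphi_w(\tau)=\varphi(\tau/w)/w$, and define $\psi_w$ likewise. Then $\psi_w=-w\,\partial_w\varphi_w$.

Let $\chi$ be the uniform density on the unit ball of $\mathbb R^q$, and let $\chi_w(s)=w^{-q/2}\chi(s/\sqrt w)$. For $f\in L^2(\mathbb R^d)$, define

$$T_wf(\sigma,a,b)=\iint f(s,t)\,\chi_w(s-\sigma)\,\psi_w(t+a's+b)\,ds\,dt .$$

Fix $a$ and $w$. As a function of $(\sigma,-b-a'\sigma)$, this is the correlation of $f$ with the kernel $\chi_w(s)\psi_w(t+a's)$. The kernel has Fourier transform $\hat\chi(\sqrt w(\xi-\tau a))\,\hat\psi(w\tau)$. For $\tau\ne0$,

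$$\int_{\mathbb R^q}|\hat\chi(\sqrt w(\xi-\tau a))|^2da=Cw^{q/2}|w\tau|^{-q}.$$

Use the inequality $\sup F^2\le\int(F^2/w+w(F')^2)$ in the variable $b$, and then Plancherel's theorem. This gives

$$\iint\sup_b|T_wf|^2\,d\sigma\,da\le Cw^{q/2-1}\iint|\hat f(\xi,\tau)|^2\,\frac{(1+w^2\tau^2)|\hat\psi(w\tau)|^2}{|w\tau|^q}\,d\xi\,d\tau .$$

The fraction is integrable against $dw/w$, and its integral does not depend on $\tau\neq0$. Hence

$$\int_0^\infty\iint\sup_b|T_wf|^2\,d\sigma\,da\ w^{-q/2}\,dw\le C\|f\|_2^2 .$$

Let $0<w_0\le1$. Since $q>2$, we have $\int_0^{w_0}w^{q/2-2}dw=Cw_0^{q/2-1}$. The Cauchy–Schwarz inequality in $w$ yields

$$\iint\sup_b\Big(\int_0^{w_0}|T_wf|\,\frac{dw}w\Big)^2d\sigma\,da\le Cw_0^{q/2-1}\|f\|_2^2 . \tag{4}$$

*Step 2: localization.* For $f\in V$, set $Lf=\int_0^{w_0}T_wf\,dw/w$. On the null set where this integral fails to converge absolutely for some basis element, set $L=0$.

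On the support of the kernel that defines $T_wf(\sigma,\tilde a,\tilde b)$, we have $D_{\tilde a,\tilde b}>w$ and $|s-\sigma|^2\le w$. By (3), this support lies in $H(a,b)$. So replacing $f$ by $f\mathbf 1_{H(a,b)}$ leaves $T_wf(\sigma,\tilde a,\tilde b)$ unchanged. Change variables from $\sigma_0$ to $\tilde a$, and apply (4) to $f\mathbf 1_{H(a,b)}$. This proves (2) with $M=Cw_0^{q/2-1}$.

*Step 3: reconstruction.* By Lebesgue differentiation, $\int f\,\varphi_w(D_{a,b})\to\ell_{a,b}(f)$ as $w\to0$, for almost every $(a,b)$ and all $f\in V$. Also, $\int_BT_wf\,d\sigma=\int f\,\psi_w(D_{a,b})$ for $w\le1$. Using (4) to justify Fubini's theorem, we get for almost every $(a,b)$

$$\ell_{a,b}(f)=\int f\,\varphi_{w_0}(D_{a,b})+\int_BLf(\sigma,a,b)\,d\sigma .$$

The square of the first term is at most $Cw_0^{-1}\int_{H(a,b)}f^2$. Lemma 1 bounds the second term. The integral of $\Lambda_V$ is therefore at most $C(w_0^{-1}+Kw_0^{q/2-1})$. Take $w_0=K^{-2/q}$. ∎

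By the reflection $z\mapsto-z$, Proposition 1 also holds when $H(a,b)$ is replaced by the opposite half-space.

### A.2 Preliminaries on the search model

We ignore ties, which have probability zero. It is convenient to let $\rho=(\rho_1,\dots,\rho_J)$ vary freely.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(i) The law of $(y,z)$ is Lipschitz in total variation (TV) as a function of $(\beta,\eta,\rho)$, for $\beta$ in its range on $\Theta$.*

*(ii) For each outcome $(S,j^*)$ there is an index $j_0\in S\cup\{0\}$ such that the outcome occurs exactly on the event*

$$E_0\ \cap\bigcap_{l\in S\setminus\{j_0\}}\{u_l<W<r_l\}\ \cap\ \bigcap_{l\in\{1,\dots,J\}\setminus S}\{r_l<W\}. \tag{5}$$

*Here $W$ and the event $E_0$ depend only on $(u_0,u_{j_0},r_{j_0})$, or only on $u_0$ if $j_0=0$.*

*(iii) The outcome $y^\circ=(\{1,\dots,J\},0)$ has conditional probability at least $c$, for all $\theta\in\Theta$ and all $z$ in the cube.* $\square$

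**Proof of Lemma 2.** (i) Use the same $(z,\varepsilon)$ at two parameter values. The outcome is determined by the signs of $r_j-r_l$, $u_j-u_l$ and $u_j-r_l$ for $j\ne l$. Each difference has a bounded density and is uniformly Lipschitz in the parameter. So the probability of a sign change is at most $C$ times the distance between the parameters.

(ii) There are three cases.

- If $S=\{j\}$, take $j_0=j$ and $W=\min\{r_j,\max(u_0,u_j)\}$. Let $E_0$ be the event that $j^*$ is the better of $0$ and $j$.
- If $|S|\ge2$ and $j^*=0$, take $j_0=0$ and $W=u_0$. Let $E_0$ be the sure event.
- If $|S|\ge2$ and $j^*\ne0$, take $j_0=j^*$, $W=\min(u_{j^*},r_{j^*})$ and $E_0=\{u_0<W\}$.

The first case restates the search rule. For the other two, let $j$ be the member of $S$ with the lowest reservation utility. The outcome occurs exactly when three conditions hold:

1. all utilities in $(S\cup\{0\})\setminus\{j\}$ are below $r_j$;
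2. $u_{j^*}$ is the largest utility in $S\cup\{0\}$;
3. both $r_j$ and $u_{j^*}$ exceed $r_l$ for every unsearched $l$.

If $j^*=j$, these conditions say that $\min(u_j,r_j)$ exceeds all the other utilities in $S\cup\{0\}$ and all unsearched reservation utilities. This is (5). If $j^*\ne j$, both the conditions and (5) force $W=u_{j^*}<r_j$, and they then coincide.

(iii) By (5), $y^\circ$ occurs when $u_l<u_0<r_l$ for all $l$. This probability is positive and continuous on a compact set of $(\theta,z)$. ∎

We record two further facts. First, let $\theta^\Delta$ denote $\theta$ with $\delta_1$ increased by $\Delta$. Since $\partial b/\partial\delta_1\ge c$ on $\Theta$, Le Cam's two-point inequality gives, whenever $\theta,\theta^\Delta\in\Theta$,

$$\mathbb E_\theta|\hat\omega-\omega(\theta)|^2+\mathbb E_{\theta^\Delta}|\hat\omega-\omega(\theta^\Delta)|^2\ge c\Delta^2(1-\mathrm{TV}). \tag{6}$$

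Here TV is the distance between the laws of the estimator's input under the two values.

Second, on $\mathcal Z$ options 1 and 2 have the two highest reservation utilities, because $\frac34-\frac2{16}-\frac12>0$. So for $z\in\mathcal Z$,

$$P_\theta(S=\{1\}\mid z)=\mathbf 1\{z_1-z_2\in H(a,b)\}\,\Psi_\theta(z),\qquad \Psi_\theta(z)=1-\Phi(r_2-\eta)\,\Phi(r_2-\beta'z_1)\ge c. \tag{7}$$

A symmetric formula holds for $S=\{2\}$. Let $\mathcal B=\{(s,t):|s|_\infty\le3h,\ |t|\le\frac34\}$. For each $X\in\mathcal B$, some point of the open set $\mathcal Z$ has $z_1-z_2=X$. By continuity and compactness,

$$\int(\pi w_{\mathcal Z})(z_2+X,z_2,\dots,z_J)\,dz_2\cdots dz_J\ge c\quad\text{for all }X\in\mathcal B. \tag{8}$$

### A.3 The full-data rate

**Proof of Proposition 2.** Let $X=(s,t)=z_1-z_2$. By (7) and (8), the joint density of $X$ and the event $S=\{1\}$ is at least $c$ on $\mathcal B\cap H(a,b)$. The same holds for $S=\{2\}$ on $\mathcal B\setminus H(a,b)$.

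An affine function of $s$ is determined by its values at the origin and at $h$ times the $q$ coordinate vectors. So there are $d$ fixed small balls around these points, inside $\{|s|_\infty\le2h\}$, and a constant $c_1>0$ with the following property. For every unit vector $(a^\circ,b^\circ)$, the function $a^{\circ\prime}s+b^\circ$ is at least $c_1$ throughout one of the balls, or at most $-c_1$ throughout one of them.

Suppose $|\hat\omega^{LP}-\omega|\ge\Delta$, where $c_1\Delta\le1/8$. The feasible set is convex and contains $\omega$, so it contains $\omega+\Delta(a^\circ,b^\circ)$ for some unit vector. In the negative case, no consumer has $S=\{1\}$, $s$ in the ball, and $0<D_{a,b}(X)<c_1\Delta$. In the positive case, no consumer has $S=\{2\}$, $s$ in the ball, and $-c_1\Delta<D_{a,b}(X)<0$.

Each of these $2d$ regions lies in $\mathcal B$, so the corresponding event has probability at least $c\Delta$ for each consumer. Thus

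$$P_\theta(|\hat\omega^{LP}-\omega|\ge\Delta)\le2d\,e^{-cn\Delta}.$$

Since $\Omega$ is bounded, this extends to all $\Delta$ after reducing $c$. Integrating gives the upper bound.

By Lemma 2(i), the full-data laws under $\theta$ and $\theta^\Delta$ are within $Cn\Delta$ in TV. Take $\Delta$ to be a small multiple of $1/n$, and integrate (6) over $\theta$. This gives the lower bound. ∎

### A.4 The lower bound for moments

Subtracting $g(y^\circ,z)$ from $g(y,z)$ shifts $m$ by a function of $x$ and preserves stability. So we assume $g(y^\circ,z)=0$. Define

$$\mu(\theta)=\mathbb E_\theta g,\qquad\Sigma(\theta)=\mathbb E\operatorname{Cov}_\theta(g\mid z),\qquad g_v=v'g .$$

By Lemma 2(iii) and the Cauchy–Schwarz inequality, $\mathbb E_\theta(g_v\mid z)^2\le(1-c)\,\mathbb E_\theta(g_v^2\mid z)$. Hence

$$\mathbb E_\theta g_v^2\le C\,v'\Sigma(\theta)v . \tag{9}$$

By Lemma 2(i), $\mu$ is Lipschitz, so $\dot\mu=\partial\mu/\partial\delta_1$ exists almost everywhere. Let $I(\theta)$ be the smallest nonnegative number with $(v'\dot\mu)^2\le I(\theta)\,v'\Sigma v$ for all $v$, or $\infty$ if there is none.

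**Lemma 3.** *For every $d$, $I(\theta)<\infty$ almost everywhere. For $d\ge3$, $\int_\Theta I(\theta)\,d\theta\le CK^{2/q}$.* $\square$

**Proof of Lemma 3.** Take an interior $\theta$ at which $\mu$ and $\mathbb E_\theta gg'$ are differentiable in $\delta_1$. Almost every $\theta$ qualifies. Suppose $v'\Sigma v=0$. By (9), $g_v=0$ almost surely under $\theta$. The function $\Delta\mapsto\mathbb E_{\theta^\Delta}g_v^2$ then has a minimum of zero at $\Delta=0$, so it is $o(\Delta)$. Also $P_{\theta^\Delta}(g_v\ne0)\le C\Delta$. The Cauchy–Schwarz inequality gives $\mathbb E_{\theta^\Delta}g_v=o(\Delta)$, so $v'\dot\mu=0$. Thus $\dot\mu$ lies in the range of $\Sigma$, and $I(\theta)<\infty$.

Now let $d\ge3$. Fix $v$ and a small $\Delta>0$. Moving from $\theta$ to $\theta^\Delta$ leaves $(\beta,\eta)$ fixed and moves $\rho$ to some $\rho^\Delta$ within $C\Delta$ of it. All the vectors $\tilde\rho$ used below are also within $C\Delta$ of $\rho$. By Lemma 2(i), they satisfy

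$$\mathbb E_{\tilde\rho}\,g_v^2\le Q:=\mathbb E_\theta g_v^2+C\Delta\|g_v\|_\infty^2 .$$

Fix an outcome $\bar y=(S,j^*)$ with index $j_0$, and put $F(\tilde\rho)=\mathbb E_{\tilde\rho}[g_v\mathbf 1\{y=\bar y\}]$. Let $\Delta_0=\rho^\Delta_{j_0}-\rho_{j_0}$, or $\Delta_0=0$ if $j_0=0$. We first move from $\rho$ to $\rho^\Delta-\Delta_0\mathbf 1$, one coordinate $l\ne j_0$ at a time. We then add $\Delta_0$ to every coordinate.

*Step 1: the common shift.* Adding $\Delta_0$ to all reservation utilities has the same effect on the outcome as subtracting it from all $J+1$ shocks. The likelihood ratio of this Gaussian shift has variance $e^{(J+1)\Delta_0^2}-1\le C\Delta^2$. So the squared change in $F$ is at most $C\Delta^2Q$.

*Step 2: one coordinate.* Suppose coordinate $l\ne j_0$ is about to move from $\tilde\rho$. At this point, $\tilde\rho_l=\rho_l$, and $\tilde\rho_{j_0}=\rho_{j_0}$ if $j_0\neq0$. Let $\xi=(z_{-l},\varepsilon_{-l})$ collect all attributes and shocks except those of option $l$. Let $d\xi$ be Lebesgue measure for $z_{-l}$ on its cube, times the law of $\varepsilon_{-l}$.

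The variable $W$ is a function of $\xi$. Put $b_\xi=(\rho_l-W)/\beta_d$, so that $r_l>W$ exactly when $z_l\in H(a,b_\xi)$. By (5),

$$F(\tilde\rho)=\int\iota(\xi)\int_{H^\pm(a,b_\xi)}\Phi_\xi(z_l)\,f(z_l)\,dz_l\,d\xi,\qquad f(z_l)=g_v(\bar y,z)\,\pi(z).$$

Here $\iota\in\{0,1\}$ indicates the conditions in (5) that do not involve $l$. If $l\in S$, then $H^\pm=H$ and $\Phi_\xi=\Phi(W-\beta'z_l)$. If $l\notin S$, then $H^\pm$ is the opposite half-space and $\Phi_\xi=1$.

As $v$ varies, $f$ ranges over a space of dimension at most $K$. This space depends on $(\bar y,l,z_{-l})$ but not on $\theta$. Write $\Lambda$ for its function from Section 2.3, taken on the side $H^\pm$.

The move changes only the offset $b_\xi$, by at most $C_0\Delta$. The weight $\Phi_\xi$ is at most one and is constant on each hyperplane of slope $a$. So the inner integral changes by at most

$$\int_{|\tau|\le C_0\Delta}|\ell_{a,b_\xi+\tau}(f)|\,d\tau\le\Big(2C_0\Delta\int_{|\tau|\le C_0\Delta}\Lambda(a,b_\xi+\tau)\,d\tau\Big)^{1/2}\Big(\int_{H^*}f^2\Big)^{1/2},$$

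provided the integral of $\Lambda$ is finite. Here $H^*$ is the largest of the half-spaces $H^\pm(a,b_\xi+\tau)$.

The change is zero unless one of these hyperplanes meets the cube. In that case $|W|\le C$, so $\Phi_\xi\ge c$ on the cube and $f^2\le C\,\Phi_\xi\, g_v^2\,\pi$. Moreover,

$$\int\iota(\xi)\int_{H^*}\Phi_\xi\,g_v^2\,\pi\,dz_l\,d\xi=\mathbb E_{\rho^*}[g_v^2\mathbf 1\{y=\bar y\}]\le Q,$$

where $\rho^*$ is $\tilde\rho$ with coordinate $l$ shifted by $\pm\beta_dC_0\Delta$. By the Cauchy–Schwarz inequality in $\xi$, the squared change in $F$ is at most $C\Delta^2Q\,\Gamma_{\bar y,l,\Delta}(\theta)$ whenever

$$\Gamma_{\bar y,l,\Delta}(\theta)=\frac1\Delta\int\int_{|\tau|\le C_0\Delta}\Lambda(a,b_\xi+\tau)\,d\tau\,d\xi$$

is finite. This quantity does not depend on $v$.

*Step 3: averaging over $\theta$.* Pick an option $j\ne l$, with $j=j_0$ if $j_0\ne0$. The map $\theta\mapsto(a,\beta_d,\eta,\rho_j,\rho_l)$ is a diffeomorphism on $\{\beta_d>0\}$, because $\zeta'<0$ and $\log j\ne\log l$. Under the uniform prior, these coordinates have a bounded density with bounded support.

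For fixed $\xi$, the variable $W$ does not depend on $\rho_l$ in these coordinates. Integrate first over $\rho_l$, substituting $b_\xi+\tau$, and then over $a$. Proposition 1 gives $\int_\Theta\Gamma_{\bar y,l,\Delta}\,d\theta\le CK^{2/q}$.

Let $\Gamma_\Delta$ be the sum of these functions over the finitely many $(\bar y,l)$. Adding up all moves and all outcomes,

$$\big(v'(\mu(\theta^\Delta)-\mu(\theta))\big)^2\le C\Delta^2(1+\Gamma_\Delta(\theta))\,Q .$$

Divide by $\Delta^2$ and let $\Delta\to0$ along a fixed sequence. By (9), $I\le C(1+\liminf\Gamma_\Delta)$ almost everywhere. Fatou's lemma finishes the proof. ∎

**Proof of Proposition 3.** Consider (S2) first. Fix $\gamma>0$ and an interior $\theta$ where $\dot\mu$ exists. Let $\theta_n=\theta^{\gamma/\sqrt n}$, and define

$$M_n=\sqrt n\Big(m-\mathbb E_\theta(m\mid x)\Big).$$

Under $\theta$, the mean of $M_n$ given $x$ is zero. Under $\theta_n$, this conditional mean has expectation $\sqrt n(\mu(\theta_n)-\mu(\theta))\to\gamma\dot\mu$. Its variance is at most $\mathbb E|\mathbb E_{\theta_n}(g\mid z)-\mathbb E_\theta(g\mid z)|^2$, which tends to zero by Lemma 2(i). Under both parameter values, the conditional covariance of $M_n$ tends to $\Sigma(\theta)$ in probability.

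Every subsequence has a further subsequence along which these limits hold almost surely. The summands are bounded, so the Lindeberg–Feller theorem applies given $x$. After $\kappa e$ is added, the densities converge pointwise, and Scheffé's lemma gives convergence in TV. The law of $(x,U)$ does not depend on the parameter. Therefore the TV distance in (6) tends to

$$\mathrm{TV}\big(\mathcal N(0,\Sigma+\kappa^2I_K),\ \mathcal N(\gamma\dot\mu,\Sigma+\kappa^2I_K)\big)\le\tfrac12\gamma\sqrt{I(\theta)} .$$

Integrate (6) over $\theta$ and apply Fatou's lemma. With probability taken under the uniform prior,

$$\liminf_n nR_n\ge c\gamma^2\Pr\{I(\theta)\le\gamma^{-2}\}. \tag{10}$$

The right side does not depend on $\kappa$.

Now consider (S1) with Lipschitz constant $L_0$. Adding the noise $\kappa e/\sqrt n$ to the input gives an estimator of type (S2). It increases $\sqrt{nR_n}$ by at most $L_0\kappa\sqrt K$. Letting $\kappa\to0$ shows that (10) holds for (S1) too.

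By Lemma 3, the right side of (10) is positive for small $\gamma$. For $d\ge3$, take $\gamma^{-2}$ to be a large multiple of $K^{2/q}$. Markov's inequality then makes the probability at least $1/2$. ∎

### A.5 The upper bound for moments

**Lemma 4.** *There are $K_0$ bounded moments and a Lipschitz function $\tilde\theta$ of them, with values in $\Theta$, such that $\sup_\theta\mathbb E_\theta|\tilde\theta-\theta|^2\le C/n$.* $\square$

**Proof of Lemma 4.** Let $\mathcal Z_1=\{z\in\mathcal Z:t_1-t_2>3/4\}$, and define $\mathcal Z_2$ with the two options exchanged. On $\mathcal Z_1$, option 1 comes first and option 2 second, for every $\theta\in\Theta$. So there

$$P_\theta(|S|\ge2\mid z)=\Phi(\beta'z_2+\rho_2-\eta)\,\Phi(\beta'X+\rho_2),\qquad X=z_2-z_1 .$$

Let $\Pi(\theta)$ denote this conditional probability as a function on $\mathcal Z_1\cup\mathcal Z_2$. The map $\Pi$ is continuously differentiable in the sup norm. We claim that it is injective and has an injective derivative.

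Suppose $\Pi(\theta)=\Pi(\bar\theta)$, and take logs. Locally $z_2$ and $X$ vary independently, so $\log\Phi(\beta'X+\rho_2)-\log\Phi(\bar\beta'X+\bar\rho_2)$ is constant on an open set. By analyticity it is constant on $\mathbb R^d$. Sending $X_d\to\infty$ shows that the constant is zero. Hence $\beta=\bar\beta$ and $\rho_2=\bar\rho_2$, and then $\eta=\bar\eta$. The set $\mathcal Z_2$ gives $\rho_1=\bar\rho_1$, and $(\rho_1,\rho_2)$ determines $(\delta_0,\delta_1)$.

If the derivative of $\Pi$ vanishes in a direction $\dot\theta$, the same argument makes $(\Phi'/\Phi)(\beta'X+\rho_2)\,(\dot\beta'X+\dot\rho_2)$ constant, and hence zero. So $\dot\beta$ and $\dot\rho_2$ vanish, and then so do $\dot\eta$ and $\dot\rho_1$. Thus $\dot\theta=0$.

Let $\mu^{(j)}(\theta)$ collect the means of $\mathbf 1\{|S|\ge2\}\mathbf 1_{\mathcal Z_i}(z)$ times each monomial in $z$ of degree at most $j$, for $i=1,2$. We claim that for some $j$,

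$$|\mu^{(j)}(\theta)-\mu^{(j)}(\bar\theta)|\ge|\theta-\bar\theta|/j\quad\text{on }\Theta .$$

Otherwise, take a violating pair $(\theta_j,\bar\theta_j)$ for each $j$. Along a subsequence, $(\Pi(\theta_j)-\Pi(\bar\theta_j))/|\theta_j-\bar\theta_j|$ converges uniformly to a difference quotient or to a directional derivative. This limit is nonzero. Yet it is orthogonal to all polynomials in $L^2(\pi)$ on each $\mathcal Z_i$, which is a contradiction.

So $\mu^{(j)}$ has a Lipschitz inverse on its image. Extend the inverse coordinatewise to a Lipschitz function on the whole space, and project its value onto $\Theta$. Evaluating this function at the sample moments gives $\tilde\theta$. ∎

**Proof of Proposition 4.** *Step 1: the means.* Put $\alpha=b+|a|^2/(2A)$. Completing the square,

$$t+\tfrac A2|s-p|^2=D_{a,b}(s,t)+\tfrac A2|s-p-a/A|^2-\alpha-a'p . \tag{11}$$

Let $F_\theta(X)=\int(\pi w_{\mathcal Z}\Psi_\theta)(z_2+X,z_2,\dots,z_J)\,dz_2\cdots dz_J$. This function is bounded and jointly Lipschitz on $\Theta\times\mathbb R^d$. By (8), it is at least $c$ on $\mathcal B$. By (7) and (11), the mean of $g_p$ is

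$$\mu_p(\theta)=e^{N(\alpha+a'p)}Q_p(\theta),\qquad Q_p(\theta)=\int_{\mathbb R^q}\int_0^\infty F_\theta(s,\tau-a's-b)\,e^{-N\tau-NA|\sigma|^2/2}\,d\tau\,d\sigma,$$

where $s=p+a/A+\sigma$.

The argument of $F_\theta$ lies in $\mathcal B$ when $|\sigma|\le h$ and $\tau\le1/8$. Its derivative in $\theta$ is at most $C(1+|\sigma|)$. It follows that, uniformly in $p$ and $N$,

$$cN^{-(d+1)/2}\le Q_p(\theta)\le CN^{-(d+1)/2},\qquad|\log Q_p(\theta)-\log Q_p(\bar\theta)|\le C|\theta-\bar\theta| . \tag{12}$$

*Step 2: the estimator.* Let $m_p$ be the sample mean of $g_p$, and let $\underline\mu_p=\frac12\min_\Theta\mu_p>0$. With $\tilde\theta$ from Lemma 4, put

$$Y_p=N^{-1}\big[\log\max(m_p,\underline\mu_p)-\log Q_p(\tilde\theta)\big].$$

Regress $Y_p$ on $(1,p)$ by least squares. Project the coefficients onto a fixed box that contains all values of $(\alpha,a)$, and call the result $(\hat\alpha,\hat a)$. Set $\hat b=\hat\alpha-|\hat a|^2/(2A)$. Each operation is Lipschitz, and none depends on $n$ or $x$.

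*Step 3: the error.* Let $e_p=m_p/\mu_p-1$. By (7), (11) and (12), $g_p/\mu_p$ has mean one and almost surely lies in $[0,CN^{(d+1)/2}]$. Expanding the fourth moment and using Bernstein's inequality give, for $\nu\ge1$,

$$\mathbb Ee_p^4\le C\nu^{-2},\qquad P(|e_p|>\tfrac12)\le2e^{-c\nu}.$$

The estimator is bounded. So the event that some $|e_p|$ exceeds $1/2$ contributes at most $Ck^qe^{-c\nu}$ to the MSE.

Off this event, the floors $\underline\mu_p$ are inactive. By (12),

$$N(Y_p-\alpha-a'p)=e_p+O(e_p^2+|\tilde\theta-\theta|).$$

Write $\bar p=(1,p')'$. The eigenvalues of $k^{-q}\sum_p\bar p\bar p'$ are at least $c$. Hence

$$|\hat\omega-\omega|\le\frac CN\Big(\Big|k^{-q}\sum_p\bar p\,e_p\Big|+k^{-q}\sum_pe_p^2+|\tilde\theta-\theta|\Big). \tag{13}$$

The grid spacing is at least $2h/\sqrt N$, so $\sum_pe^{-NA|s-p-a/A|^2/2}\le C$ for all $s$. Thus $k^{-q}\sum_pg_p/\mu_p$ has mean one and is at most $Ck^{-q}N^{(d+1)/2}$. Its second moment obeys the same bound. So the first term in the parentheses of (13) has mean square at most $C/(k^q\nu)$.

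The second term has mean square at most $C/\nu^2$. The third has mean square at most $C/n$, which is at most $C/(k^q\nu)$ because $k^q\le N^{q/2}$. Finally, $N^{-2}/(k^q\nu)=N^{(d-3)/2}/(nk^{d-1})$. This proves the proposition. ∎
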